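# Optimal trade execution with linearly decaying impact and almost constant liquidity is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a block-shaped limit order book with deterministic time-varying depth and exponential resilience, optimal purchases are described by a single barrier and are easy to compute. We show that these properties do not extend to convex decay of price impact. For the linear decay $(1-t)^+$, computing the minimal cost is strongly NP-hard, in continuous time and on equidistant grids, even if the price impact coefficient is arbitrarily close to a constant in Lipschitz norm. For these continuous time instances we give an approximation scheme that is exponential in the inverse accuracy. If strongly varying depth and binary input are allowed, NP-hardness also holds for the exponential kernel truncated at any rational level and, in discrete time, for a uniformly dense set of convex kernels vanishing at infinity. In discrete time, linear and truncated exponential decay also produce arbitrarily many buy regions. All lower bounds follow from an embedding of arbitrary quadratic programs on the simplex into the execution problem.

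## 1 Introduction

A trader who schedules a large order faces two features of real markets. The depth of the order book follows predictable intraday patterns, and the impact of a trade need not fade exponentially. Each feature is well understood in isolation. In this paper we show that their combination can be computationally intractable, even for one asset, a risk-neutral trader, deterministic data and impact proportional to order size.

Fruth, Schöneborn and Urusov (2014), FSU for short, introduce time-dependent liquidity into the model of Obizhaeva and Wang (2013). A trading-dependent spread excludes price manipulation and reduces the problem to pure buying. In discrete time, FSU prove for every liquidity profile that the optimal strategy is unique and that one barrier separates a wait region from a buy region. Their recursion finds the barrier with polynomially many arithmetic operations. The barrier persists in continuous time for continuous depth. Bank and Fruth (2014) solve the continuous time problem for upper semicontinuous depth by showing that it is equivalent to a convex problem, although it is not convex itself.

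For constant depth, exponential decay is not needed. Alfonsi, Schied and Slynko (2012) and Gatheral, Schied and Slynko (2012) show that a convex, nonincreasing, nonconstant decay kernel gives a strictly convex problem with a monotone solution. For the linear decay $(1-t)^+$ and an integer horizon, the solution in the latter paper consists of equal orders at the integer times. FSU observe that their argument against manipulation also covers non-exponential kernels, whereas their dimension reduction uses exponential decay. One may therefore ask whether their remaining results extend to convex kernels, at least when depth varies slowly.

The answer is negative. Let $K$ be the price impact coefficient, that is, the reciprocal of the depth. For linear decay, the problem is strongly NP-hard under the restrictions $|K-1|\le\varepsilon$ and $|K'|\le\varepsilon$, however small $\varepsilon>0$ is. Under the same restrictions, the discrete time buy region can have any prescribed number of components or more, and uniqueness fails.

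Intractability also occurs arbitrarily close to the kernel of FSU. The problem is NP-hard for $(e^{-t}-a)^+/(1-a)$ with any rational $a\in(0,1)$, and this kernel differs from $e^{-t}$ by at most $a$. Here our instances have strongly varying depth and are encoded in binary. All our hardness results concern exact or highly accurate solutions. For linear decay and almost constant depth, we show that any fixed accuracy can be reached in polynomial time in the continuous time problem.

Other extensions in the literature keep exponential resilience, as in Alfonsi and Infante Acevedo (2014), or work under definiteness conditions on the costs, as in Abi Jaber and Neuman (2022) and Palmari, Lillo and Eisler (2024). The closest negative results that we know are the following. Fruth, Schöneborn and Urusov (2019) show that the single barrier can fail for *stochastic* depth. Curato, Gatheral and Lillo (2017) find numerically many local minima for *nonlinear* impact. We are not aware of an earlier hardness result for the model considered here. Our source of hardness is the theorem of Motzkin and Straus (1965). The difficulty is to encode an arbitrary matrix when the kernel is fixed and only one number per trading date can be chosen.

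Section 2 sets up the model, and Section 3 rewrites the costs. Section 4 contains the embedding theorem. We apply it to computational complexity in Section 5 and to buy and wait regions in Section 6. Section 7 summarizes.

## 2 Model description

### 2.1 Price impact and optimization problem

Let $K\colon[0,T]\to(0,\infty)$ be continuous. Let the *decay kernel* $G\colon[0,\infty)\to[0,1]$ be continuous and nonincreasing with $G(0)=1$. A strategy buying $x$ shares is a nonnegative measure $\Theta$ of mass $x$ on $[0,T]$. We write $\mathcal A(x)$ for the set of these strategies and $\Delta\Theta_t=\Theta(\{t\})$. The price impact is
$$D_t=\delta G(t)+\int_{[0,t)}K_sG(t-s)\,d\Theta_s,$$
where $\delta\ge0$ is the impact of an order placed immediately before time $0$. With $A(s,t)=K_{s\wedge t}G(|t-s|)$, the costs are
$$J(\delta,\Theta)=\int\Big(D_t+\frac{K_t}2\Delta\Theta_t\Big)d\Theta_t=\delta\int G\,d\Theta+\frac12\iint A(s,t)\,d\Theta_s\,d\Theta_t. \tag{1}$$
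We abbreviate $J(\Theta)=J(0,\Theta)$.

Let $U(\delta,x)$ be the minimum of (1) over $\mathcal A(x)$, and let $U^{\mathbb T}(\delta,x)$ be the minimum over strategies supported by a finite set of dates $\mathbb T$. Both are attained by weak compactness, and both are homogeneous of degree two in $(\delta,x)$. For $G(t)=e^{-\rho t}$ these are the problems in Section 4 of FSU.

**Remark 2.1 (Sell orders).** Consider the two-sided book of FSU with kernel $G$ and no permanent impact. Sales do not lower the ask and purchases do not raise the bid. As in their Proposition 3.4, the expected impact costs of a strategy with net volume $x\ge0$ are therefore at least the expectation of $J(\delta,\Theta)$, where $\Theta$ is its purchasing part. Since $J$ is monotone in $\Theta$, this is at least $U(\delta,x)$. Thus all markets below are free of price manipulation, and allowing sales or random strategies does not change the value.

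### 2.2 Decay kernels

We work with the family
$$G_a(t)=\frac{(a^t-a)^+}{1-a}\quad(0<a<1),\qquad G_1(t)=(1-t)^+.$$
For $a<1$, a change of the time unit turns $G_a$ into $(e^{-t}-a)^+/(1-a)$. Unless stated otherwise, $a\in(0,1]$ is a fixed rational number, $G=G_a$, and $T$ is an integer.

## 3 Preparations

### 3.1 A change of clock

For integers $j\ge0$ and $\theta\in[0,1]$, put $\tau(j+\theta)=j+(1-a^\theta)/(1-a)$ if $a<1$. For $a=1$ let $\tau$ be the identity. Define $H$ and $w$ by
$$K_t=a^tH_{\tau(t)},\qquad w_r=a^{\lfloor r\rfloor}. \tag{2}$$
For $a<1$ we have $\int_0^{\tau(t)}w_r\,dr=(1-a^t)/(1-a)$. Hence, for every $a$, the cost kernel in the clock $\tau$ is
$$A(s,t)=H_s\Big(\int_t^{s+1}w_r\,dr\Big)^+,\qquad s\le t.$$
We use this clock until the end of Section 4. For linear decay nothing has changed: $H=K$ and $w\equiv1$.

### 3.2 The lag behind a benchmark

Let $\Theta^0$ buy $a^{-j}$ shares at each date $j=0,\dots,T$, and let $x^*$ be its volume. The *lag* of $\Theta\in\mathcal A(x^*)$ is
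$$u_t=\Theta^0([0,t])-\Theta([0,t]).$$
It vanishes outside $[0,T)$ and satisfies $|u|\le x^*$. A bounded right-continuous function vanishing outside $[0,T)$ is the lag of a strategy if and only if
$$u\text{ is nonincreasing on each }[j,j+1),\qquad u_j-u_{j-}\le a^{-j}\quad(0\le j\le T). \tag{3}$$
The next lemma plays the role of Lemma 7.4 of FSU.

**Lemma 3.1 (Costs in terms of the lag).** *Let $H$ be Lipschitz. Put $\Pi_{j+\theta}=(1-\theta)H_j+\theta H_{j+\theta}$, $\omega_t=\int_t^{t+1}w_r\,dr$ and $I_t=\int_t^{t+1}w_ru_r\,dr$. Then*
$$J(\Theta)-J(\Theta^0)=\int_0^T\Big\{\Pi'_tu_t+\frac12H'_t\omega_tu_t^2+H_tw_t\Big(\frac{1+a}2u_t^2-au_tu_{t+1}\Big)-H'_tu_tI_t\Big\}dt. \tag{4}$$

*Proof.* Only the benchmark orders at $j$ and $j+1$ interact with $t=j+\theta$, and they give $\int A(s,t)\,d\Theta^0_s=\Pi_t$. Hence
$$J(\Theta)-J(\Theta^0)=-\int\Pi\,du+\frac12\iint A\,du\,du.$$
The first term equals $\int\Pi'u\,dt$. By Fubini's theorem, the second equals
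$$\int H_s\Big(I_s-\omega_su_s+\frac12\omega_s(u_s-u_{s-})\Big)du_s=\int HI\,du-\frac12\int H\omega\,d(u^2).$$
Now integrate by parts, using $u_{0-}=u_T=0$, $I'_t=w_t(au_{t+1}-u_t)$ and $\omega'_t=(a-1)w_t$. ∎

Vectors in $\mathbb R^T$ are indexed by $0,\dots,T-1$ and extended by zero. Define
$$(LV)_j=a^j\big((1+a)V_j-V_{j-1}-aV_{j+1}\big),\qquad(SV)_j=V_{j+1},\qquad\beta(V,W)=\langle SV,LW\rangle.$$
The matrix $L$ is symmetric, and
$$\langle LV,V\rangle=2\sum_{j=0}^{T-1}a^j\Big(\frac{1+a}2V_j^2-aV_jV_{j+1}\Big)=\sum_{j=0}^Ta^j(V_j-V_{j-1})^2\ge\lambda|V|^2 \tag{5}$$
with $\lambda=a^T/T^2$, by the Cauchy–Schwarz inequality. In particular, (4) shows that $\Theta^0$ is optimal when $H$ is constant.

## 4 Embedding of quadratic programs

Let $n\ge1$, let $Q$ be a symmetric integer matrix indexed by $0,\dots,n$, and put $q(p)=p^\top Qp$. We consider $q$ on the simplex $\Sigma=\{p\ge0:\sum p_i=1\}$. By $\|Q\|$ we denote the maximum of $1$ and the absolute values of the entries. Let $M\ge1$ be an integer, with $M=1$ if $a<1$. The letter $C$ stands for absolute constants.

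Given a mesh $h$, we read off a point $P(\Theta)\in\Sigma$ from the first trades of $\Theta\in\mathcal A(x^*)$ as follows:
$$y(s)=\min\{1,(Mu_{hs})^+\},\qquad y_i=\int_{i-1}^iy(s)\,ds\quad(1\le i\le n),\qquad P_i(\Theta)=y_i-y_{i+1}. \tag{6}$$
Here $y_0=1$ and $y_{n+1}=0$. If $nh<1$, then $y$ is nonincreasing on $[0,n]$, so that indeed $P(\Theta)\in\Sigma$.

**Theorem 4.1 (Embedding).** *Let $1/\eta\ge2$ be an integer. There exist integers*
$$T\le Cn^2(\|Q\|+M),\qquad n/\eta\le1/h\le\big((T+\|Q\|)a^{-T}/\eta\big)^C,$$
*a rational number $C_0$, and a Lipschitz function $H$ with $H_0=1$, $|H-1|\le\eta$ and $|H'|\le3/M$, such that the following holds with $C_1=ah^2/(128M^2)$.*

*(i) Every $\Theta\in\mathcal A(x^*)$ satisfies $J(\Theta)\ge C_0+C_1\big(q(P(\Theta))-\eta\big)$.*

*(ii) For every $p\in\Sigma$ there is $\Theta\in\mathcal A(x^*)$, supported by*
$$\mathbb T_0=\{j+ih:0\le j<T,\ 0\le i\le n\}\cup\{T\},$$
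*with $\max_i|P_i(\Theta)-p_i|\le\eta$ and $J(\Theta)\le C_0+C_1(q(p)+\eta)$.*

*The function $H$ consists of at most $(n+2)T$ polynomial pieces of degree at most two with rational data. All data can be computed in time polynomial in $n$, $M$, $\|Q\|$ and $\log(1/\eta)$.*

The idea is to place $n$ time slots of length $h$ after each integer date. In the $i$-th slots we tilt $H$ so that a lag proportional to a prescribed vector $V^i$ is free of charge to first order in $h$. The buying constraint confines the $n$ proportionality factors to a simplex. To second order they interact through $\beta(V^i,V^{i'})$, and we first show that these interactions can be prescribed.

Substituting $p_i=y_i-y_{i+1}$ gives
$$q(p)=\sum_{i,i'=1}^n\Gamma_{ii'}y_iy_{i'}+\sum_{i=1}^n\gamma_iy_i+Q_{00}, \tag{7}$$
where $\Gamma$ is symmetric and all coefficients are integers of modulus at most $4\|Q\|$.

In this section, $O(X)$ denotes a quantity bounded in modulus by $\Lambda^CX$, where $\Lambda=(T+\|Q\|)a^{-T}$. In particular, $x^*$ and $1/\lambda$ are $O(1)$.

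### 4.1 Lag profiles

**Lemma 4.2 (Profiles with prescribed interactions).** *There are $T$ with $n+M\le T\le Cn^2(\|Q\|+M)$ and rational vectors $V^1\ge\dots\ge V^n$ in $\mathbb R^T$ such that, for all $i,i',j$:*

*(a) $\frac1{2M}\le V^i_j\le a^{-j}$, $V^i_0=\frac1M$ and $V^i_M=a^{-M}$;*

*(b) $|(LV^i)_j|\le\frac2Ma^jV^i_j$;*

*(c) $\beta(V^i,V^{i'})=\Gamma_{ii'}/(64M^2)$;*

*(d) for each $\phi\in\mathbb Q^n$ there is $\pi\in\mathbb Q^T$ with $|\pi|=O(|\phi|)$ and $\langle\pi,V^i\rangle=\phi_i$ for $1\le i\le n$.*

*Proof.* The vectors $\chi_l(i)=1_{\{i\ge l\}}$, $1\le l\le n$, form a basis of $\mathbb Z^n$, since the unit vectors are $\chi_l-\chi_{l+1}$ with $\chi_{n+1}=0$. Expand in this basis and use the identity $ff'^\top+f'f^\top=(f+f')(f+f')^\top-ff^\top-f'f'^\top$. Repeating terms according to their multiplicity, we obtain
$$\Gamma_{ii'}-64(2M-1)=\sum_{b=1}^R\sigma_bf_b(i)f_b(i'). \tag{8}$$
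Here $\sigma_b=\pm1$, each $f_b$ is nondecreasing with values in $\{0,1,2\}$, and $R\le Cn^2(\|Q\|+M)$. By adding cancelling pairs we ensure that every $\chi_l$ occurs among the $f_b$.

Put $T=3M+6R+6$ and $j_b=2M+6b$. With unit vectors $\mathbf e_j$, define
$$B_j=a^{-j}\min\Big\{1,\frac{j+1}M,\frac{T-j}M\Big\},\qquad W^b=a^{-j_b/2}\big(\mathbf e_{j_b}+(1+\sigma_b)(\mathbf e_{j_b+1}+\mathbf e_{j_b+2})\big),$$
$$V^i=B-\frac1{8M}\sum_{b=1}^Rf_b(i)W^b.$$
These vectors are rational because $j_b$ is even, and they are nonincreasing in $i$. The $W^b$ have disjoint supports, so $(1-\frac1{2M})B\le V^i\le B$. The coordinates $0$ and $M$ lie outside these supports. This gives (a).

The difference expression defining $L$ annihilates the sequence $a^{-j}$. Since $a=1$ or $M=1$, we find
$$LB=\tfrac1M(a\,\mathbf e_{M-1}+\mathbf e_{T-M}). \tag{9}$$
This proves (b) outside the ranges $j_b-1\le j\le j_b+3$. Inside these ranges, write $\hat V_j=a^jV^i_j$. Then $\hat V_{j-1},\hat V_j,\hat V_{j+1}\in[1-\frac1{2M},1]$, and
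$$|(LV^i)_j|=|a(\hat V_j-\hat V_{j-1})+\hat V_j-\hat V_{j+1}|\le\tfrac1M\le\tfrac2M\hat V_j.$$

For (c), equation (9) yields $\beta(B,B)=(2M-1)/M^2$ and $\beta(W^b,B)=0$. Also $\beta(B,W^b)=\langle LSB,W^b\rangle=0$, because $SB$ is a multiple of $a^{-j}$ on and next to the support of $W^b$. By the polarized form of (5),
$$\beta(W^b,W^{b'})=\sum_ja^j(W^b_{j+1}-W^b_j)(W^{b'}_j-W^{b'}_{j-1}).$$
The differences $W^b_j-W^b_{j-1}$ equal $a^{-j_b/2}(1,\sigma_b,0,-1-\sigma_b)$ at $j_b,\dots,j_b+3$ and vanish elsewhere. The sum is therefore $\sigma_b$ for $b=b'$ and zero otherwise. Now (c) follows from (8).

Finally, if $f_b=\chi_l$, then $\chi_l(i)=8Ma^{j_b/2}\big(Ma^{-j_b}V^i_0-V^i_{j_b}\big)$. Expanding $\phi$ in the basis $(\chi_l)$ gives (d). ∎

### 4.2 The liquidity profile

Put $c=a/(128M^2)$. For $s\in[i-1,i)$, $1\le i\le n$, let
$$V(s)=V^i,\qquad k_j(s)=-\frac{(LV^i)_j}{a^jV^i_j},\qquad g(s)=\int_0^sk+s\,k(s).$$
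Then $|k_j|\le2/M$. By Lemma 4.2(d) we can choose $\pi=O(1)$ such that
$$\ell(s):=\langle g(s)-\pi,V(s)\rangle\quad\text{satisfies}\quad\int_{i-1}^i\ell(s)\,ds=c\gamma_i\quad(1\le i\le n). \tag{10}$$
On $[i-1,i)$ the function $\ell$ is affine, with slope
$$2\langle k,V^i\rangle=-2(aV^i_0+V^i_{T-1})<0. \tag{11}$$

Set $\kappa_j=\pi_0+\dots+\pi_{j-1}$, with $\kappa_0=0$. Define quadratic forms on $\mathbb R^T$ by
$$E_s(v)=\langle Lv,v\rangle+\sum_ja^jk_j(s)v_j^2,$$
$$F_s(v)=\frac{\psi(s)}2v_0^2+\sum_ja^j\Big\{\Big(\kappa_j+\int_0^sk_j\Big)\Big(\frac{1+a}2v_j^2-av_jv_{j+1}\Big)-\frac{1-a}2s\,k_j(s)v_j^2\Big\}.$$
The number $\psi(s)$ is determined by the requirement $F_s(V(s))=0$. Thus $\psi=O(1)$, and $\psi$ is affine on each $[i-1,i)$.

We next extend these functions to a longer interval $[0,m)$, in order to join consecutive periods. On $[n,m)$ put $V=0$, $\psi=0$ and
$$k_j=\frac1{m-n}\Big(\pi_j-\int_0^nk_j-h1_{\{j=0\}}\int_0^n\psi\Big).$$
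Choose the integer $m=O(1)$ so large that these slopes have modulus at most $\lambda/2$ for all $h\le1$. The formulas for $g$, $E_s$ and $F_s$ are used on all of $[0,m)$.

For $h\le1/(2m)$ and $0\le j<T$, define
$$H_{j+hs}=1+h\kappa_j+h\int_0^sk_j+h^21_{\{j=0\}}\int_0^s\psi\quad(0\le s\le m),$$
$$H_t=1+h\kappa_{j+1}\quad(j+mh\le t\le j+1).$$
This function is continuous, with $H_0=1$, $H=1+O(h)$ and $|H'|\le2/M+O(h)$.

The choice of $k$ makes the forms $E_s$ nonnegative. For $s<n$ and $V=V(s)$, Jacobi's classical ground state substitution gives
$$E_s(v)=\sum_{j=1}^{T-1}a^jV_jV_{j-1}\Big(\frac{v_j}{V_j}-\frac{v_{j-1}}{V_{j-1}}\Big)^2. \tag{12}$$
Indeed, the matrices of the two sides have the same off-diagonal entries, and both annihilate the positive vector $V$. For $s\ge n$, inequality (5) gives
$$E_s(v)\ge\tfrac\lambda2|v|^2. \tag{13}$$

### 4.3 Expansion of the costs

For $\Theta\in\mathcal A(x^*)$ we split the lag into the vector functions
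$$v(s)=(u_{j+hs})_{j<T}\quad(0\le s<m),\qquad z(\theta)=(u_{j+\theta})_{j<T}\quad(mh\le\theta<1).$$
Integrals in $\theta$ are taken over $[mh,1)$. Put $\|z\|^2=\int|z|^2d\theta$, $\bar z=\int z\,d\theta$ and
$$Y(s)=\bar z+h\int_s^mv+ah\int_0^sSv.$$

**Lemma 4.3 (Second order expansion).** *(a) For every $\Theta\in\mathcal A(x^*)$,*
$$\begin{aligned}J(\Theta)-J(\Theta^0)={}&\frac12\int\langle Lz,z\rangle d\theta+h\langle\pi,\bar z\rangle+\frac h2\int_0^mE_s(v)\,ds+h^2\int_0^m\big(\langle g,v\rangle+F_s(v)\big)ds\\&-h\int_0^m\sum_ja^jk_jv_jY_j\,ds+O(h\|z\|^2+h^3).\end{aligned} \tag{14}$$

*(b) Suppose that $\|z\|=O(h)$ and $\int_0^m|v-yV|\,ds=O(\sqrt h)$ for a measurable function $y$ with values in $[0,1]$. Put $y_i=\int_{i-1}^iy$, $Z=\int_0^nyV$ and $\zeta=-Z-L^{-1}\pi$. Then*
$$J(\Theta)=C_0+h^2\Phi(y)+\frac h2\int_0^mE_s(v)\,ds+\frac12\int\langle L(z-h\zeta),z-h\zeta\rangle d\theta+O(h^{5/2}), \tag{15}$$
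*where*
$$C_0=J(\Theta^0)-h^2\big(\tfrac12\langle L^{-1}\pi,\pi\rangle+cQ_{00}\big),\qquad\Phi(y)=c\sum_{i,i'}\Gamma_{ii'}y_iy_{i'}+\int_0^n\ell y\,ds+cQ_{00}.$$

*Proof.* (a) We insert $H$ into (4). On $(j+mh,j+1)$ we have $H'=0$, $\Pi'=h\pi_j$ and $H=1+O(h)$. By (5), these intervals contribute the first two terms of (14) and an error $O(h\|z\|^2)$.

At $t=j+hs$ with $s<m$ we have
$$H'_t=k_j+h1_{\{j=0\}}\psi,\qquad\Pi'_t=hg_j+O(h^2),\qquad\omega_t=a^j(1-(1-a)hs),\qquad I_t=a^jY_j.$$
Summed over $j$, the first three terms of the integrand in (4) equal $\frac12E_s(v)+h\langle g,v\rangle+hF_s(v)+O(h^2)$. The last term equals $-\sum_ja^jk_jv_jY_j+O(h\|z\|+h^2)$. Since $dt=h\,ds$ and $h^2\|z\|\le h\|z\|^2+h^3$, we obtain (14).

(b) Now $Y=O(h)$. In the last two integrals of (14), including the definition of $Y$, we may therefore replace $v$ by $yV$ at the expense of $O(h^{5/2})$. The term $F_s$ then vanishes. Since $-a^jk_jV_j=(LV)_j$, the last integral together with its factor $-h$ becomes
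$$h\langle LZ,\bar z\rangle+h^2\iint_{s<s'}y(s)y(s')\big[\langle LV(s),V(s')\rangle+a\beta(V(s),V(s'))\big]ds\,ds'.$$
By the symmetry of $L$ and Lemma 4.2(c), this equals
$$h\langle LZ,\bar z\rangle+\frac{h^2}2\langle LZ,Z\rangle+ch^2\sum_{i,i'}\Gamma_{ii'}y_iy_{i'}.$$
The terms involving $z$ add up to
$$\frac12\int\langle Lz,z\rangle d\theta-h\langle L\zeta,\bar z\rangle=\frac12\int\langle L(z-h\zeta),z-h\zeta\rangle d\theta-\frac{h^2}2\langle L\zeta,\zeta\rangle+O(h^3).$$
Finally, $\frac12\langle L\zeta,\zeta\rangle=\frac12\langle LZ,Z\rangle+\langle\pi,Z\rangle+\frac12\langle L^{-1}\pi,\pi\rangle$. The terms $\langle LZ,Z\rangle$ cancel, and $\int y\langle g,V\rangle\,ds-\langle\pi,Z\rangle=\int_0^n\ell y\,ds$. This is (15). ∎

*Proof of Theorem 4.1.* We take $1/h=\lceil\Lambda\rceil^C\eta^{-2}$ with a sufficiently large integer $C$. Then $H$ satisfies the stated bounds, and the errors $O(h^{5/2})$ below are at most $ch^2\eta=C_1\eta$. The construction consists of polynomially many operations on rationals of polynomial length and the solution of one rational linear system. This gives the statement on running time.

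(i) We may assume that $J(\Theta)\le C_0+C_1q(P(\Theta))$, so that $J(\Theta)-J(\Theta^0)\le O(h^2)$. As $\|z\|=O(1)$, equations (14) and (5) give
$$\lambda\|z\|^2+h\int_0^mE_s(v)\,ds\le O(h\|z\|+h^2).$$
Both terms on the left are nonnegative. Hence $\|z\|=O(h)$ and $\int_0^mE_s(v)\,ds=O(h)$.

By (3), $v_0(s)\ge z_0(\theta)$ and $v_M(s)\le a^{-M}+z_{M-1}(\theta)$ for all $s$ and $\theta$. Averaging over $\theta$ and using Lemma 4.2(a), we get for $s<n$
$$v_0/V_0\ge-O(h),\qquad v_M/V_M\le1+O(h).$$
By (12), all ratios $v_j/V_j$ agree up to $O(\sqrt{E_s(v)})$. The function $y$ in (6) is the truncation of $v_0/V_0$ to $[0,1]$. It therefore satisfies
$$|v-yV|=O\big(h+\sqrt{E_s(v)}\big).$$
By (13) this also holds for $s\ge n$. The Cauchy–Schwarz inequality now shows that Lemma 4.3(b) applies, and so
$$J(\Theta)\ge C_0+h^2\Phi(y)-O(h^{5/2}).$$
On each $[i-1,i)$, both $y$ and $\ell$ are nonincreasing, the latter by (11). Chebyshev's integral inequality and (10) give $\int_{i-1}^i\ell y\ge c\gamma_iy_i$. By (7), $\Phi(y)\ge c\,q(P(\Theta))$, which proves (i).

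(ii) Let $y=p_i+\dots+p_n$ on $[i-1,i)$. Then $\Phi(y)=c\,q(p)$ by (7) and (10). Let $\zeta=O(1)$ be as in Lemma 4.3(b), and put $\tilde y=\sqrt h+(1-2\sqrt h)y$. Define the lag by
$$v=\tilde yV\ \text{ on }[0,n),\qquad v=h\zeta\ \text{ on }[n,m),\qquad z\equiv h\zeta.$$
We check (3). The function $\tilde yV$ is nonincreasing on $[0,n)$, and its coordinates are at least $\sqrt h/(2M)\ge h|\zeta|$. The upward jump at an integer $j$ is at most $(1-\sqrt h)a^{-j}+h|\zeta|\le a^{-j}$. We thus obtain a strategy, and it is supported by $\mathbb T_0$.

For this strategy $Mv_0=\tilde y$ on $[0,n)$, so $|P_i(\Theta)-p_i|\le2\sqrt h\le\eta$. Lemma 4.3(b) applies with the function $y$. In (15) the integral in $\theta$ vanishes, and $\int_0^mE_s(v)\,ds=O(h^2)$ by (12). This proves (ii). ∎

## 5 Computational complexity

We return to the original clock. The theorem of Motzkin and Straus (1965) states that
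$$\min_{p\in\Sigma}p^\top Qp=1/\alpha$$
when $Q$ is the identity plus the adjacency matrix of a graph on $\{0,\dots,n\}$ with independence number $\alpha$. Deciding whether $\alpha$ is at least a given integer is NP-complete. Under the exponential time hypothesis (ETH), it cannot be done in time $2^{o(n)}$; see Impagliazzo, Paturi and Zane (2001).

For this $Q$ and any finite $\mathbb T\supset\tau^{-1}(\mathbb T_0)$, Theorem 4.1 gives
$$C_0+C_1\Big(\frac1\alpha-\eta\Big)\le U(0,x^*)\le U^{\mathbb T}(0,x^*)\le C_0+C_1\Big(\frac1\alpha+\eta\Big). \tag{16}$$
We always take $\eta\le\frac18(n+1)^{-2}$, so that distinct values of $1/\alpha$ differ by more than $8\eta$. Suppose the costs of all strategies are perturbed by at most $C_1\eta$. Then, for $1\le\alpha_0\le n+1$, comparing either value with any threshold within $C_1\eta$ of $C_0+C_1(1/\alpha_0+4\eta)$ still decides whether $\alpha\ge\alpha_0$. By homogeneity we may normalize the volume to one.

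### 5.1 Linear decay

Let $0<\varepsilon\le1/2$. An *$\varepsilon$-flat instance* consists of positive integers $T,N$, written in unary, and rational values of $K$ on $\mathbb T=\{iT/N:0\le i\le N\}$ whose linear interpolation satisfies
$$|K-1|\le\varepsilon,\qquad|K'|\le\varepsilon.$$

**Theorem 5.1 (Linear decay: Strong NP-hardness).** *Let $G(t)=(1-t)^+$ and fix $\varepsilon$. Given an $\varepsilon$-flat instance and a rational number $b$, it is NP-hard to decide whether $U(0,1)\le b$, even if all numerators and denominators are written in unary. The same holds for $U^{\mathbb T}(0,1)$.*

*Unless $\mathrm P=\mathrm{NP}$, neither value can be computed to relative accuracy $\nu$ in time polynomial in the input length and $1/\nu$. Under ETH there is $c_0>0$ such that time $2^{\nu^{-c_0}}$ times a polynomial in the input length does not suffice either.*

*Proof.* Apply (16) with $a=1$, $M=\lceil4/\varepsilon\rceil$ and $1/\eta=8M(n+1)^2$. Here $K=H$, and $T$, $x^*$, $1/h$ and $1/(C_1\eta)$ are polynomially bounded in $n$.

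Refine the grid $h\mathbb Z$ to a mesh $h'$, round the values of $K$ on the finer grid to the nearest multiples of $h'^2$, and interpolate linearly. This changes $K$ by at most $4h'$ and increases its Lipschitz constant by at most $h'$. By (1), the costs of any strategy change by at most $2h'(x^*)^2$. A polynomially large $1/h'$ thus gives an $\varepsilon$-flat instance and a perturbation of at most $C_1\eta$. The threshold can also be chosen with polynomially bounded numerator and denominator. This proves strong NP-hardness.

Both values for the volume $x^*$ are at most $J(\Theta^0)\le T+1$. For large $n$, a relative accuracy $\nu=n^{-C}$ therefore determines $\alpha$. The remaining assertions follow, with any $c_0<1/C$. ∎

The next result shows that hardness cannot hold at a fixed accuracy for these continuous time instances, unless $\mathrm P=\mathrm{NP}$. We restrict orders to multiples of a lot size, in the spirit of Bomze and de Klerk (2002), and use that impact has finite range.

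**Proposition 5.2 (Linear decay: Approximation scheme).** *Let $G(t)=(1-t)^+$ and $0<\nu\le1$. For $\frac12$-flat instances, a strategy in $\mathcal A(1)$ with costs at most $(1+\nu)U(0,1)$ can be found in time $2^{C/\nu}$ times a polynomial in the input length.*

*Proof.* Scale the volume to $x=T+1$ and write $U=U(0,x)$. For $K\equiv1$ the optimal costs are $J(\Theta^0)=x/2$. Hence $x/4\le U\le3x/4$.

Let $\Theta$ be optimal. By the first order condition, $\int A(s,t)\,d\Theta_s$ is constant on the support of $\Theta$, and so it equals $2U/x\le3/2$ there. Since $A(s,t)\ge1/4$ for $|t-s|\le1/2$, every interval of length $1/2$ has mass at most $6$.

Let $r\ge1$ be an integer and $X_t=\Theta([0,t])$. Let $\tilde\Theta\in\mathcal A(x)$ have the distribution function $\tilde X_t=\lfloor rX_{\lfloor rt\rfloor/r}\rfloor/r$. It trades multiples of $1/r$ at multiples of $1/r$, and any $r$ consecutive orders total at most $13$. Moreover, $\int_0^T|X-\tilde X|\,dt\le2x/r$.

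The function $A(s,\cdot)$ is $\frac52$-Lipschitz and vanishes outside $[s-1,s+1]$. Hence $\varphi(t)=\frac12\int A(s,t)\,d(\Theta+\tilde\Theta)_s$ is $65$-Lipschitz, and
$$J(\tilde\Theta)-U=\int\varphi\,d(\tilde\Theta-\Theta)=\int_0^T\varphi'\,(X-\tilde X)\,dt\le\frac{130x}r\le\frac{520}rU.$$

The best strategy of this form is found by dynamic programming. The state consists of the date, the volume bought so far and the last $r$ orders. For the latter there are at most $\binom{14r}r\le2^{14r}$ possibilities. Take $r=\lceil520/\nu\rceil$. ∎

### 5.2 Kernels close to the exponential

By the *discrete time problem* for a fixed kernel we mean deciding whether $U^{\mathbb T}(0,1)\le b$, where the dates, the values of $K$ at these dates and $b$ are rationals written in binary.

**Theorem 5.3 (Truncated exponential decay: NP-hardness).** *For every rational $a\in(0,1)$, the discrete time problem for $G_a$ is NP-hard. It is also NP-hard to decide whether $U(0,1)\le b$ when $K$ is given by (2) with a continuous, positive, piecewise quadratic $H$ whose rational data are written in binary.*

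*Proof.* Use (16) with $M=1$. The horizon and the number of pieces of $H$ are polynomial in $n$, and all numbers have polynomially many digits. This proves the second assertion.

For the first, take $\mathbb T=\tau^{-1}(\mathbb T_0)$, which has $(n+1)T+1$ elements. The values of $K$ on $\mathbb T$ are rational, because $a^t=a^j(1-(1-a)ih)$ at $t=\tau^{-1}(j+ih)$. Since $G_a$ is Lipschitz, rounding the dates to polynomially many digits preserves their order and changes all costs by at most $C_1\eta$. ∎

**Corollary 5.4 (Hard kernels are dense).** *Every convex decay kernel vanishing at infinity is a uniform limit of convex decay kernels of compact support for which the discrete time problem is NP-hard.*

*Proof.* After a first approximation, $G$ is piecewise linear with rational data and support $[0,D]$. We may also assume that its first and last slopes $-\rho_0,-\rho_1$ satisfy $\rho_0>\rho_1>0$. Put $a=\rho_1/\rho_0$ and $\sigma=\rho_0/|G_a'(0+)|$. Then $G_a(\sigma t)$ is tangent to the first piece at $0$, and $G_a(1+\sigma(t-D))$ is tangent to the last piece at $D$ from the left.

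Restrict these two functions to $[0,t_0]$ and $[D-t_0,D]$, respectively, and extend them by their tangents. Let $\tilde G$ be the maximum of $G$ and the two extensions. As $t_0\to0$, the extensions converge to the lines containing the first and last pieces. For small $t_0$, the kernel $\tilde G$ is therefore convex and uniformly close to $G$, and
$$\tilde G(t)=G_a(\sigma t)\quad(t\le t_0),\qquad\tilde G(t)=G_a(1+\sigma(t-D))\quad(t\ge D-t_0).$$

The dates in $\tau^{-1}(\mathbb T_0)$ have the form $j+\theta$ with $0\le\theta\le nh\le\eta$. Take $\eta\le\sigma t_0$ and move each date to $jD+\theta/\sigma$, keeping its value of $K$. The cost matrix for $\tilde G$ on the new dates equals the cost matrix for $G_a$ on the old ones. Round the dates as before. ∎

## 6 Buy and wait regions

Consider trading on a finite set $\mathbb T\ni0$. The *inner buy region* $Br_0$ is the set of ratios $x/\delta\in(0,\infty)$ for which some optimal strategy has $\Delta\Theta_0>0$. An order $\xi$ at time $0$ leads from $(\delta,x)$ to $(\delta+K_0\xi,x-\xi)$, so this agrees with Definition 5.2 of FSU. For exponential decay, their Theorem 6.1 states that $Br_0$ is a half-line or empty and that the optimal strategy is unique.

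**Theorem 6.1 (Discrete time: Many buy regions).** *Let $G=G_a$ with rational $a\in(0,1]$, and let $n\ge2$. There are $K$ and a finite set $\mathbb T$ such that $Br_0$ has at least $n$ connected components. For at least $n-1$ ratios $x/\delta$, one optimal strategy buys at time $0$ and another waits. If $a=1$, then for any $\varepsilon>0$ the set $\mathbb T$ can be taken equidistant, with $|K-1|\le\varepsilon$ and $|K'|\le\varepsilon$.*

*Proof.* The form
$$q_0(p)=2\sum_{1\le i<i'\le n}p_ip_{i'}+\Big(p_0-\sum_{i=1}^ni\,p_i\Big)^2$$
is nonnegative on $\Sigma$. It has exactly $n$ zeros there, and the $i$-th has $p_0=r_i:=i/(i+1)$. Put $d=\frac14(n+1)^{-2}$, so that the $r_i$ are more than $4d$ apart. By compactness there is a positive integer $\mu$ such that $\mu q_0(p)\le3$ implies $|p_0-r_i|\le d$ for some $i$.

Apply Theorem 4.1 to $q(p)=\mu q_0(p)+2p_0\sum_{i=0}^np_i$ with $\eta\le d$. If $a=1$, also take $\eta\le\varepsilon$ and $M\ge3/\varepsilon$. Let $\mathbb T=\tau^{-1}(h\mathbb Z\cap[0,T])$.

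For $r\in(0,1)$ put $\delta_r=1-(1-r)/M$. By (6), a strategy on $\mathbb T$ has $\Delta\Theta_0\ge\delta_r$ if and only if $P_0(\Theta)\ge r$, and likewise for strict inequalities. Since $K_0=1$, adding $\delta$ shares at time $0$ turns the costs $J(\delta,\cdot)+\delta^2/2$ into $J(0,\cdot)$. Hence
$$\Psi(r):=\tfrac12\delta_r^2+U^{\mathbb T}(\delta_r,x^*-\delta_r)=\min\{J(\Theta):\Theta\in\mathcal A(x^*)\text{ on }\mathbb T,\ P_0(\Theta)\ge r\}.$$
The function $\Psi$ is continuous and nondecreasing. The ratio $(x^*-\delta_r)/\delta_r$ is strictly decreasing in $r$. It belongs to $Br_0$ exactly when some minimizer for $\Psi(r)$ has $P_0>r$. Call $r$ a *buy point* in this case and a *wait point* otherwise.

Let $r=r_i-2d$. The strategy that Theorem 4.1(ii) assigns to the $i$-th zero of $q_0$ is feasible for $\Psi(r)$. By Theorem 4.1(i), every minimizer therefore satisfies
$$\mu q_0(P)+2P_0\le2r_i+2\eta\le3.$$
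Thus $P_0$ lies in $[r_i-2d,r_i+d]$ and within $d$ of some $r_{i'}$, which forces $|P_0-r_i|\le d$. So $r_i-2d$ is a buy point.

Let $r_i'$ be the largest value of $P_0$ among these minimizers. Every minimizer for $\Psi(r_i')$ is also one for $\Psi(r_i-2d)$, so $r_i'$ is a wait point. Since $r_i-2d<r_i'<r_{i+1}-2d$ for $i<n$, the set $Br_0$ has at least $n$ components.

For $i<n$ we have $\Psi(r_i')<\Psi(r_{i+1}-2d)$, because $r_i'$ is a wait point. Let $\hat r\in(r_i',r_{i+1}-2d]$ be the smallest point at which $\Psi$ takes the value $\Psi(r_{i+1}-2d)$. It is a buy point. For $r<\hat r$, every minimizer has $P_0\in[r,\hat r)$. A limit of such minimizers as $r\uparrow\hat r$ is a minimizer for $\Psi(\hat r)$ with $P_0=\hat r$, and it corresponds to waiting at time $0$. ∎

## 7 Conclusion

With constant depth, convexity of the decay kernel makes optimal execution a strictly convex problem. With exponential decay, arbitrary deterministic depth can be handled. These two results have no common extension to convex kernels. For linear decay, arbitrarily small and slow variations of depth make the problem strongly NP-hard. In discrete time they also destroy uniqueness and the single barrier, although the market remains free of price manipulation. If depth may vary strongly, NP-hardness and the same structural failures occur for kernels arbitrarily close to the exponential. Our results do not decide whether this remains true near the exponential kernel when depth is almost constant.
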